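# Serial Lot-Sizing with $L$ Echelons and $K$ Vehicle Capacities Takes Time $T^{\Theta(KL)}$ under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

We study the planning of one product over $T$ periods in a chain of $L$ echelons, each supplied by a stationary fleet of capacitated vehicles, with time-varying concave costs. For fixed $L$ and fixed fleet sizes, a dynamic program solves the problem in $O(T^{(K+1)(L+1)+1})$ time, where $K$ is the number of distinct capacities. We prove that the product $KL$ in the exponent is unavoidable under standard hypotheses. If every echelon has the same $K\ge3$ vehicles, the Strong Exponential Time Hypothesis rules out every exponent below $(K-2)(L-4)-3$, even when only setup costs are charged. For one vehicle per echelon with arbitrary stationary capacities, the model in an open question of Kulkarni and Bansal, the same hypothesis places the best exponent between $L^2/4-O(L)$ and $L^2+O(L)$. For identical vehicles it gives $\Theta(L)$. The Exponential Time Hypothesis suffices for all these orders of growth. Without any complexity assumption, the worst-case size of a smallest linear extended formulation is also $T^{\Theta(KL)}$.

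*Key words:* multi-echelon lot-sizing, serial supply chain, heterogeneous vehicles, dynamic programming, exponential time hypothesis, extended formulations

---

## 1. Introduction

A product usually passes through several stocking points between the plant and the customer, and each leg of the trip is served by vehicles of limited size. Fewer and fuller trips save transportation cost but create inventory, and a decision on one leg restricts all the others. The standard model of this trade-off is the $L$-echelon lot-sizing problem ($L$-ELS) over $T$ periods. Time-varying capacities make it NP-hard already for $L=1$ (Florian et al. 1980), so work on exact algorithms has concentrated on stationary capacities.

When only the first echelon is capacitated, long chains turned out to be tractable. The $O(LT^{2L+3})$ algorithm of van Hoesel et al. (2005) was improved to $O(LT^8)$ by Hwang et al. (2013). No such improvement is known when all echelons are capacitated. Kulkarni and Bansal (preprint) solve four two-echelon problems in times between $O(T^{10})$ and $O(T^{16})$, and ask whether a polynomial algorithm exists for $L\ge3$ with one vehicle per echelon. A theorem of Ahmed et al. (2016) on flows in grids provides one for each fixed $L$. Its degree, however, is $4L^2+4L+1$, which is 49 for three echelons. What remains to be understood is whether the degree must grow in this way.

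We show that it must, under standard complexity hypotheses. The reason is that a stock assembled from full loads of $K$ sizes can record almost $K$ independent integers, so a chain can hold almost $KL$ of them. We choose costs that force an optimal plan to run a prescribed computation on this memory. With one vehicle per echelon, a stock has to visit many echelons to meet all the sizes, and then has to return. We show that the return can be enforced although goods move only downstream.

### 1.1. Problem Definition and Contributions

Echelon $e\in\{1,\dots,L\}$ receives goods from echelon $e-1$, where echelon $0$ is an unlimited supplier. It uses at most $n$ vehicles, whose positive integer capacities $C^{e,i}$ do not depend on the period. The distinct capacities in the chain are denoted by $C_1,\dots,C_K$. Nonnegative integer demands $d_t$ occur at echelon $L$. We write $d_{1,t}=d_1+\dots+d_t$ and $D=d_{1,T}$. The problem is

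$$\text{Minimize }\sum_{t=1}^T\sum_{e=1}^L\Big(h^e_t(s^e_t)+\sum_i\big(q^{e,i}_ty^{e,i}_t+p^{e,i}_t(x^{e,i}_t)\big)\Big)\tag{$\mathcal P$}$$

$$\text{s.t.}\quad s^e_{t-1}+x^e_t=s^e_t+x^{e+1}_t,\qquad x^e_t=\sum_i x^{e,i}_t,\tag{1a}$$

$$0\le x^{e,i}_t\le C^{e,i}y^{e,i}_t,\qquad y^{e,i}_t\in\{0,1\},\qquad s^e_t\ge0,\tag{1b}$$

for all $e,i,t$, where $x^{L+1}_t=d_t$ and $s^e_0=s^e_T=0$. The variables $x$, $y$ and $s$ are loads, setups and inventories. The functions $p$ and $h$ are concave and can be evaluated in constant time. A feasible solution is called a *plan*.

Fix $L$, $K$ and $n$. An algorithm has *exponent* $\gamma\ge1$ if it finds the optimal cost in time $O(T^\gamma)$ times a polynomial in the largest bit length of an input number. The algorithm and all constants may depend on $L$, $K$ and $n$. We use two hypotheses on formulas with $N$ variables (Impagliazzo and Paturi 2001).

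- *Exponential Time Hypothesis (ETH):* for some $\delta>0$, 3-SAT has no $O(2^{\delta N})$ algorithm.
- *Strong Exponential Time Hypothesis (SETH):* for every $\varepsilon>0$ there is a $\kappa$ such that $\kappa$-SAT has no $O(2^{(1-\varepsilon)N})$ algorithm.

**Contributions of this paper.** Table 1 lists five classes of instances, each with an upper bound and a number $\lambda$. The lower bounds apply whenever $\lambda>0$, and they use only setup costs and linear costs.

(i) The upper bounds are attained by one dynamic program (Theorem 2), which refines the approach of Ahmed et al. (2016).

(ii) Every algorithm has exponent at least $\lambda$ under SETH, and at least $\delta\lambda$ under ETH (Theorem 5). This is our main result.

(iii) Unconditionally, linear extended formulations of the convex hull of the plans need $T^{0.58\lambda}$ inequalities in the worst case (Theorem 6).

(iv) With one vehicle of capacity 2 at every echelon, the problem is W[1]-hard in the parameter $L$ (Theorem 7).

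| Class | Fleet at each echelon | Ahmed et al. (2016) | Upper bound | Lower bound $\lambda$ (SETH) |
|---|---|---|---|---|
| A | one vehicle; at most $K$ capacities in the chain, $K\ge3$ | $4KL+4L+1$ | $(K+1)(L+1)+1$ | $(K-2)(L-K-4)-3$ |
| B | one vehicle, any capacity | $4L^2+4L+1$ | $(L+1)^2+1$ | $\lfloor (L-6)^2/4\rfloor-3$ |
| C | $n$ vehicles, any capacities | | $(nL+1)(L+1)+1$ | $n\lfloor (L-6)^2/4\rfloor-3$ |
| D | the same $K\ge3$ vehicles | | $(K+1)(L+1)+1$ | $(K-2)(L-4)-3$ |
| E | the same single vehicle | $8L+1$ | $2L+3$ | $(L-9)/2$ |

**Table 1** Exponents of $T$ for Problem $\mathcal P$. The lower bounds for B and C assume $L\ge8$.

**Significance of Results in Table 1.** Under SETH, the best exponent for class D is $KL\pm O(K+L)$, so even the leading coefficient of the dynamic program is optimal. The leading term is also $KL$ for class A when $K\to\infty$ and $K=o(L)$. Class B is the problem $L$-ELS-PCTC of Kulkarni and Bansal, and its best exponent is quadratic in $L$.

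Together, the rows give the order $\Theta(KL)$ for all $K\ge1$ and $L\ge12$. For $K\le2$ use row E. For $3\le K\le L$ use row A with $\min\{K,\lfloor L/2\rfloor-1\}$ capacities. For $K>L$ use row D. Finally, Kulkarni and Bansal propose deriving extended formulations from dynamic programs. Result (iii) shows that no other method can improve on this route by more than a constant factor in the worst-case exponent.

### 1.2. Other Applications and Key Features of the Hard Instances

*Other Applications.* Problem $\mathcal P$ also describes a production line with parallel machines at each stage. With one vehicle per echelon it is a concave-cost flow problem in a grid with $L+1$ rows. Our hard instances have one source and one sink. Hence, under ETH, the exponent of Ahmed et al. (2016) for grids has the right order for $K\le L$.

*Key Features.* All demand in the hard instances occurs in the last period. Their capacities are nearly equal and have $O(K\log T)$ bits for fixed $K$ and $L$. In classes A–C, unit and holding costs are 0 or 1, and each setup cost is 0 or the capacity of the vehicle. In class D there are no unit or holding costs, so the costs are non-speculative. In all classes the costs vary over time.

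**Organization of the paper.** Section 2 reviews related work, and Section 3 gives the algorithm. Sections 4 and 5 show how chains with heterogeneous and identical vehicles simulate counter programs. Section 6 derives the lower bounds, and Section 7 lists open questions.

## 2. Literature Review

**Single-Echelon Lot-Sizing Problems.** Florian and Klein (1971) solve the problem with one stationary capacity in $O(T^4)$ time. Koca et al. (2014) allow a fixed number of cost breakpoints, and Kulkarni and Bansal (2022) allow a fixed number of capacitated modules. Recent developments include Mehiri et al. (2026) and Papadopoulos (2026). The exponents in this line of work grow with the number of capacities or breakpoints.

**Multi-Echelon Lot-Sizing Problems.**

*Capacities in at Most One Echelon.* Zangwill (1969) solves the uncapacitated problem in $O(LT^4)$ time. A capacity at the first echelon is treated by Kaminsky and Simchi-Levi (2003), van Hoesel et al. (2005) and Hwang et al. (2013). With demands at intermediate echelons, even the uncapacitated problem is NP-hard when $L$ is part of the input (Zhao and Zhang 2020). Our instances have no such demands.

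*Capacities in All Echelons.* Two echelons are studied by Goisque and Rapine (2017) for identical capacities, and by Kulkarni and Bansal (preprint) for different ones. For identical batch sizes and capacities, and under restrictions on the costs, Goisque and Rapine (2016) give an algorithm that is polynomial in both $L$ and $T$. Goisque (2017) gives NP-hardness results for level-dependent batch sizes or capacities with an unbounded number of levels. The bounds of Ahmed et al. (2016) in Table 1 are their Theorem 3.1 for $L+1$ rows. They leave open the case of constant $K$ and unbounded $L$. We know of no earlier lower bound on the exponent that is quadratic in $L$ or proportional to $KL$.

**Lower Bound Techniques.** We borrow several standard devices. Costs that favor empty or full loads appear in Florian et al. (1980). Reading a counter by repeated division goes back to Minsky (1967). Grouping Boolean variables into blocks to obtain polynomial lower bounds follows Pătraşcu and Williams (2010). Projecting a face onto the correlation polytope follows Fiorini et al. (2015). The new part of the argument is the simulation in Sections 4 and 5.

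## 3. Exact Algorithm for Problem $\mathcal P$

### 3.1. Definitions and Characteristics of Extreme Points

Fixing $y$ turns the feasible set into a flow polytope with integer data. We call its vertices *extreme plans*. They are integral, they include all vertices of the convex hull of the plans, and by concavity one of them is optimal.

**Definition 1** (Cumulative quantity). *For $1\le e\le L+1$ and $0\le t\le T$, let $X^e_t=\sum_{\tau\le t}x^e_\tau$. Thus $s^e_t=X^e_t-X^{e+1}_t$ for $e\le L$.*

**Theorem 1.** *In an extreme plan:*

*(a) at most one vehicle of each echelon is partly loaded in each period, and*

*(b) every $X^e_t$ belongs to the set*
$$\Xi=\Big\{d_{1,\tau}+\sum_{k=1}^Kz_kC_k:\ 0\le\tau\le T,\ z_k\in\mathbb Z,\ |z_k|\le nLT\Big\}.$$

*Proof.* Two partly loaded vehicles could exchange a small amount in either direction, which proves (a).

For (b), form a graph on the pairs $(e,t)$. For $e\le L$, join $(e,t)$ to $(e+1,t)$ if $s^e_t=0$. Join $(e,t-1)$ to $(e,t)$ if no vehicle of echelon $e$ is partly loaded in period $t$. Call a pair *fixed* if $e=L+1$ or $t\in\{0,T\}$. The cumulative quantity of a fixed pair has the form $d_{1,\tau}$.

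Suppose that some component contains no fixed pair, and add a small $\varepsilon$ of either sign to all its cumulative quantities. Only positive inventories change, and each change of an $x^e_t$ can be absorbed by a partly loaded vehicle. This contradicts extremality. So every pair has a simple path to a fixed pair. Along this path $X$ changes by full loads, and each vehicle contributes at most once per period. □

### 3.2. Computing an Optimal Plan

Order the pairs $(e,t)$ with $1\le e\le L$ and $1\le t\le T$ by $t$ and then by $e$. We choose their cumulative quantities in this order, using an acyclic network. A node records the current pair and the last $L$ chosen quantities, which are initially zero. When $X^e_t$ is to be chosen, the node therefore contains $X^e_{t-1}$ and, if $e>1$, also $X^{e-1}_t$.

An arc chooses $X^e_t\in\Xi$, with $X^e_T=D$. It also chooses setups and loads for echelon $e$ in period $t$ that satisfy (1b) and Theorem 1(a), with total load $X^e_t-X^e_{t-1}$. These choices determine $s^{e-1}_t$ if $e>1$, and $s^L_t$ if $e=L$. The arc is present if these inventories are nonnegative. Its weight is the cost of the variables that it determines.

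**Theorem 2.** *For fixed $L$, $K$ and $n$, Problem $\mathcal P$ can be solved with $O(T^{(K+1)(L+1)+1})$ arithmetic operations. The convex hull of its plans has an extended formulation of the same size.*

*Proof.* See Appendix A.

**Remark 1.** *An uncapacitated module can be given capacity $D+1$. It is then never full and need not be counted in $K$. For the four problems that Kulkarni and Bansal solve with exponents 10, 13, 16 and 13, Theorem 2 gives 10, 13, 13 and 10.*

## 4. Simulation of Counter Programs by Heterogeneous Vehicles

We first translate a counter program into a program that moves full loads between registers. We then realize the latter in a supply chain.

### 4.1. Definitions

**Definition 2** (Counter program). *A counter program has $\nu\ge1$ integer counters, initially zero, and a fixed sequence of instructions of two kinds.*

- *$\mathrm{Add}(v,\ell,u)$, with $v\in\mathbb Z^\nu$ and integers $\ell\le u$: choose an integer $z\in[\ell,u]$ and add $zv$ to the vector of counters.*
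- *$\mathrm{Zero}(i)$: reject unless counter $i$ is zero.*

*The length $m$ is the number of instructions plus the sum of all $\|v\|_1$. The range $B\ge1$ is an integer bound on all $|\ell|$ and $|u|$. A run that is never rejected is accepting. The trace of a run is its vector of choices.*

The counters always have total absolute value at most $mB$.

**Definition 3** (Simulation). *An instance of $\mathcal P$ with a target $U$ simulates a counter program if no plan costs less than $U$, and some affine map sends the set of integral plans of cost $U$ onto the set of traces of accepting runs.*

In that case the optimal cost is $U$ exactly when an accepting run exists.

**Definition 4** (Transfer program). *A transfer program has registers $r_1,\dots,r_R$, which start at zero and may be negative. For $0\le j\le R$, link $j$ leads from register $j$ to register $j+1$, where $0$ and $R+1$ denote the outside. The program is a fixed sequence of instructions of two kinds.*

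- *$\mathrm{Ship}(j,k,\ell,u)$: choose an integer $z\in[\ell,u]$ and move $zC_k$ along link $j$. A negative amount moves upstream.*
- *$\mathrm{Empty}(j)$: reject unless $r_j=0$.*

*With $C_1$ the smallest capacity, a run has height at most $H$ if $|r_j|\le HC_1$ holds throughout.*

We call $C_k$ *size $k$*. To specify an instance of $\mathcal P$, we give each vehicle in each period one of the modes in Table 2. Vehicles that are not mentioned are closed. To *test* an echelon in a period means to give it unit holding cost 1, and the *excess* of the test is the inventory held. All other holding costs are zero. The whole demand $D$ occurs in period $T$.

| Mode | Unit cost | Setup cost | Excess | Zero excess means |
|---|---|---|---|---|
| free | 1 | 0 | $0$ | no restriction |
| optional | 0 | $C$ | $Cy-x$ | $x=Cy$ |
| forced | 0 | 0 | $C-x$ | $x=C$ |
| closed | 1 | $C$ | $Cy$ | $x=y=0$ |

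**Table 2** Modes of a vehicle with capacity $C$, load $x$ and setup $y$.

Let $F$ be the sum of the capacities over all forced trips. The loads of any plan sum to $LD$, so

$$\text{cost}=LD-F+\text{total excess}.\tag{2}$$

Every excess is nonnegative. We call a plan *tight* if its total excess is zero.

### 4.2. From Counter Programs to Transfer Programs

Let $K\ge3$, $H=10KmB$ and $\Theta=8K^2RH$. We use the capacities

$$C_k=(K-1)(\Theta^K+\Theta^k)\quad(1\le k<K),\qquad C_K=\frac{C_1+\dots+C_{K-1}}{K-1}.\tag{3}$$

They are integers, and $C_1\le C_k\le(1+1/\Theta)C_1$ for all $k$.

**Lemma 1.** *If $\sum_ka_kC_k=0$ for integers $|a_k|\le4KH$, then $a_1=\dots=a_{K-1}=z$ and $a_K=-(K-1)z$ for some integer $z$. In particular, $a_{K-1}=0$ implies $a=0$.*

*Proof.* Put $b_k=(K-1)a_k+a_K$ for $k<K$. Then $|b_k|<\Theta$ and $\sum_{k<K}b_k(\Theta^K+\Theta^k)=0$. Reducing modulo $\Theta^2,\dots,\Theta^K$ in turn gives $b_1=\dots=b_{K-1}=0$. □

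**Lemma 2.** *For a counter program with $\nu\le(K-2)(R-3)$ there is a transfer program with $R$ registers, $O(KRm)$ instructions and all intervals in $[-H,H]$, with the following property. An affine map sends its accepting traces to accepting traces of the counter program, and each of the latter is obtained from an accepting run of height at most $H$.*

*Proof.* Put $w=R-1$. One register, the *gap*, holds zero. The others hold *piles* $1,\dots,w$, in this order. In the rest position the gap is register 1, and pile $j$ equals
$$\sum_{k\le K-2}\xi_{j,k}C_k$$
with integer *digits* $|\xi_{j,k}|\le H$. The digits are unique by Lemma 1.

To *ship* a set of sizes on a link means to execute one Ship instruction with interval $[-H,H]$ for each of them. To *slide* a pile that is next to the gap, we ship a given set of sizes on the link between them and apply Empty to the old register of the pile. The pile and the gap then change places. This is possible exactly when the pile is a combination of the given sizes with integer coefficients in $[-H,H]$.

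*Step 1. Waves.* A wave is given by an interval $[\ell,u]\subseteq[-B,B]$ and sets $S_1,\dots,S_w\subseteq\{1,\dots,K-2\}$. Put $S_0=\emptyset$. It has two passes.

1. For $j=0,\dots,w$, the gap is register $j+1$. Ship the sizes in $S_j\cup\{K\}$ on link $j$, ship all other sizes on link $j+1$, and execute $\mathrm{Empty}(j+1)$. For $j=0$, restrict the interval of size $K-1$ to $[-u,-\ell]$. If $j<w$, then slide pile $j+1$ upstream using all sizes.
2. For $j=w,\dots,1$, slide pile $j$ downstream using only sizes $1,\dots,K-2$.

Consider an accepting run. In round $j$ of the first pass, the inflow of the gap equals its outflow. By Lemma 1, this amount is
$$z_j\Big(\sum_{k\in S_j}C_k-(K-1)C_K\Big),$$
where $-z_j$ is the number of outgoing loads of size $K-1$. Hence $|z_j|\le H$ and $z_0\in[\ell,u]$. After the first pass, pile $j$ equals
$$\sum_{k\le K-2}\big(\xi_{j,k}+z_{j-1}\mathbf 1[k\in S_{j-1}]-z_j\mathbf 1[k\in S_j]\big)C_k+(K-1)(z_j-z_{j-1})C_K.$$

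The second pass expresses this number by sizes $1,\dots,K-2$. The difference of the two expressions has coefficients of absolute value at most $4KH$ and does not involve $C_{K-1}$. By Lemma 1, all its coefficients vanish. Therefore all $z_j$ equal one integer $z\in[\ell,u]$, the *amount* of the wave. We are back in the rest position, and the effect is

$$\xi_{j,k}\leftarrow\xi_{j,k}+z\big(\mathbf 1[k\in S_{j-1}]-\mathbf 1[k\in S_j]\big).\tag{4}$$

A wave can also *check* that a new digit $\xi_{j,k}$ is zero, by omitting size $k$ from the last slide of pile $j$.

Conversely, suppose that the digits before and after (4) have absolute value at most $mB$, and that a checked digit becomes zero. Then the wave can be executed with all $z_j=z$. Every register is at all times a signed sum of at most $K(m+4)B$ loads, each of size at most $2C_1$. So all intervals are respected and the height is at most $H$.

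*Step 2. Instructions.* We store the counters in the digits of piles $3,\dots,w$. The digits $\xi_{1,1}$ and $\xi_{2,1}$ are work space and are zero between instructions. Unless stated otherwise, a set $S_j$ is empty and a wave has interval $[-B,B]$. A Zero instruction is a wave with interval $[0,0]$ and a check.

For $\mathrm{Add}(v,\ell,u)$, we begin with the wave $S_1=\dots=S_w=\{1\}$ with interval $[-u,-\ell]$. It sets $\xi_{1,1}$ to some $z\in[\ell,u]$ and changes nothing else.

Now consider two successive waves with $S_1=\{1\}$, where the first checks $\xi_{1,1}=0$ and the second checks $\xi_{2,1}=0$. They move $z$ to $\xi_{2,1}$ and back, so their amounts are $z$ and $-z$. Let $j\ge3$. Setting also $S_j=\dots=S_w=\{k\}$ in the first wave subtracts $z$ from $\xi_{j,k}$. Doing so in the second wave instead adds $z$. Thus $\|v\|_1$ such pairs add $zv$ to the counters.

Finally, the wave $S_1=\dots=S_w=\{1\}$ with the check $\xi_{1,1}=0$ clears the work space. Altogether there are $O(m)$ waves of $O(KR)$ instructions each, and each choice of the counter program is the choice of a designated Ship instruction. □

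### 4.3. The Same Fleet at Every Echelon

Consider a transfer program with $m'\ge1$ instructions and intervals in $[-H,H]$. An instance *realizes* it if an affine map sends every tight plan to an accepting trace, and every accepting run of height at most $H$ comes from an integral tight plan.

**Lemma 3.** *The program is realized by an instance with $L=R+1$, one vehicle of each size at every echelon, no free mode, and $T\le m'H(KL)^{O(1)}$.*

*Proof.* Between instructions, echelon $j\le R$ holds $r_j+\beta$, where $\beta=2HC_1$ is a buffer. Link $j$ is served by the vehicles of echelon $j+1$. Echelon $L$ stores whatever reaches it.

For $0\le a\le b$, a *batch* of between $a$ and $b$ loads takes $b$ periods. One vehicle is forced in the first $a$ of them and optional in the rest. We run batches one after another as follows.

- *Start.* For $j=0,\dots,R-1$, link $j$ carries $2H(R-j)$ loads of size 1. This creates the buffers.
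- $\mathrm{Ship}(j,k,\ell,u)$. Links $0,\dots,R$ in turn carry $H$ loads of size $k$, except that link $j$ carries between $H+\ell$ and $H+u$ loads. If it carries $H+z$, the net effect on echelons $1,\dots,R$ is that of the choice $z$.
- $\mathrm{Empty}(j)$. Every link carries $2H$ loads of size 1. Links $0,\dots,j-2$ go first, then link $j$, then link $j-1$, and then links $j+1,\dots,R$. Echelon $j$ is tested at the end of the batch on link $j$, when it holds exactly $r_j$. After all these batches the stocks at echelons $1,\dots,R$ are as before.
- *End.* Let $T_0$ be the number of periods so far, and put $D=T_0\sum_kC_k$. Links $0,\dots,R$ in turn carry between $0$ and $T_0$ loads of each size.

A tight plan thus follows an accepting run, whose choices are affine functions of the loads.

Conversely, take an accepting run of height at most $H$. During an instruction, each of the echelons $1,\dots,R$ receives before it ships, so its stock stays at least $HC_1$. The only exception is a tested echelon, whose stock drops to zero. At the end, we bring the total number of loads of each size on each link up to $T_0$. Every link then has carried $D$, and inventories stay nonnegative because upstream links finish first. Finally, $T_0=O((m'+R)RH)$ and $T=(KL+1)T_0$. □

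### 4.4. Fleets that Depend on the Echelon

Let $1\le g\le K$. We now give echelon $e$ a vehicle of size $k$ exactly when $k\equiv e\pmod g$. Each echelon has between 1 and $\lceil K/g\rceil$ vehicles, and for $g=K$ it has one.

**Lemma 4.** *With these fleets and the capacities (3), the transfer program is realized by an instance with $L=R+g+1$ and $T\le m'H(KL)^{O(1)}$.*

*Proof.* The *main* vehicle of an echelon is the one with the least index $k$. To *release* an echelon means to make its main vehicle free for $16H$ periods. It can then bring in any available amount up to $16HC_1$.

We reproduce the batches and tests of Lemma 3. The stock that was held there by echelon $j\le R$ is now called *lot* $j$. It is kept at echelon $\theta+j$, for an *offset* $\theta\in\{0,\dots,g\}$. Link $j$ is then served by echelon $\theta+j+1$.

Echelons outside this block, except echelon $L$, are kept empty. Before a batch on link 0, we release in increasing order the echelons upstream of the serving echelon, and we test them after the batch. After a batch on link $R$, releases and tests pass the goods on to echelon $L$.

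We start with $\theta=0$. For $j=R,\dots,1$, echelon 1 brings in $2H$ loads of size 1, and releases and tests pass them on to echelon $j$. This creates the buffers.

*Step 1. Moving down.* To raise the offset from $\theta<g$ to $\theta+1$, do the following for $j=R,\dots,1$: release echelon $\theta+j+1$ and then test echelon $\theta+j$. No lot changes its value.

*Step 2. Moving up.* To lower the offset from $\theta\ge1$ to $\theta-1$, make passes $j=1,\dots,R$. Before pass $j$, lots $1,\dots,j-1$ have already moved, and echelon $\theta+j-1$ is empty. In pass $j$:

1. Links $i=0,\dots,j-1$ in turn carry $8H$ loads, using the main vehicle of echelon $\theta+i$.
2. Echelon $\theta+j$ is released.
3. Links $i=j,\dots,R$ in turn carry $8H$ loads, using the main vehicle of echelon $\theta+i+1$.
4. Echelon $\theta+j$ is tested.

Let $f_i$ be the amount carried by link $i$ in this pass, and let $P$ be the previous value of lot $j$. The test forces the released vehicle to carry $f_j-P$. So echelon $\theta+j-1$ ends with $P+f_{j-1}-f_j$, and this stock is the new lot $j$. Every other lot $i$ stays in place and likewise changes by $f_{i-1}-f_i$.

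*Step 3. The changes cancel.* Lower the offset from $g$ to $0$. For each $\theta=g,\dots,1$, link $i$ uses echelon $\theta+i+1$ in $i$ passes and echelon $\theta+i$ in $R-i$ passes. As $\theta$ varies, each of these two indices runs through all residues modulo $g$. Hence link $i$ carries
$$8HR\,(C_1+\dots+C_g)$$
in total. This does not depend on $i$, so every lot returns to its value before the ascent.

The ascent is feasible if all lots start in $[HC_1,7HC_1]$. Indeed, a pass changes a lot by at most $8HC_1/\Theta$, so the $gR$ passes never change it by more than $C_1$. All lots therefore stay in $[0,8HC_1]$. In particular $0\le f_j-P\le16HC_1$, as the release requires. Every echelon receives before it ships, so no inventory becomes negative.

*Step 4. Scheduling the batches.* A *tour* moves the offset from $0$ to $g$ and back. At the offsets $0,\dots,g-1$ of the descent, every link meets every size. So we can execute each batch of an instruction in a tour of its own.

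We make one exception, so that no lot is empty during an ascent. In $\mathrm{Empty}(j)$, the batch on link $j$, the test and the batch on link $j-1$ share a tour. If link $j$ meets size 1 at offset $\theta<g$, then link $j-1$ meets the same vehicle at offset $\theta+1$, which is the required order.

By Steps 1–3, the moves of a tour have no net effect on the lots in a tight plan. So a tight plan follows an accepting run, as in Lemma 3. Conversely, in an accepting run of height at most $H$, a lot in the schedule of Lemma 3 is at most $3HC_1$ plus $2H$ loads, hence at most $7HC_1$. At the start of each ascent it is at least $HC_1$. Thus all moves are feasible, and they can be made with integer loads.

To finish, let $T_0$ be the number of periods so far and put $D=T_0\sum_kC_k$. Make the main vehicles of echelons $1,\dots,L$ in turn free for $2KT_0$ periods. This lets every cumulative quantity be raised to $D$. There are $O(m'R)$ tours of $O(gRLH)$ periods each, which gives the bound on $T$. □

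**Theorem 3.** *Let $K\ge3$. A counter program with $\nu$ counters, length $m$ and range $B$ is simulated by an instance with $L$ echelons, $K$ capacities and $B\le T\le m^2B(KL)^{O(1)}$ in each of the following cases.*

*(a) $\nu\le(K-2)(L-g-4)$ for some $1\le g\le K$. Each echelon has at most $\lceil K/g\rceil$ vehicles, holding costs are 0 or 1, and the other costs are those of Table 2.*

*(b) $\nu\le(K-2)(L-4)$. All echelons have the same $K$ vehicles, and there are only setup costs.*

*The numbers have $O(K\log(KLT))$ bits, and the instance can be built in time $T(KL\log T)^{O(1)}$.*

*Proof.* See Appendix B.

## 5. Problem $\mathcal P$ with Identical Vehicles

Now let every echelon have one vehicle of capacity $C_1=2$. There is no relation between different capacities to synchronize a wave, so we use parity. Put $H=10mB$, $R=L-1$ and $w=R-3$.

We use the construction of Lemma 3 with one more instruction. A *partial shipment* on a link is a single period in which its vehicle is free. In an integral plan it moves 0, 1 or 2 units downstream. If it is preceded by a Ship instruction with interval $[-1,-1]$, the two together move 0, 1 or 2 units upstream.

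Register 1 holds a *token*, register 2 is the gap, and the other registers hold piles $1,\dots,w+1$. Pile $j$ equals $2\xi_{j,1}$. For $j\ge1$, *boundary* $j$ is the link between piles $j$ and $j+1$. Boundary 0 leads from the token to pile 1. It is crossed by partial shipments in the same direction on links 1 and 2, followed by $\mathrm{Empty}(2)$.

The program begins with a partial shipment on link 0. We also change the end of the horizon in Lemma 3. Put $D=2T_0+1$, give echelon 1 a further $T_0$ optional periods, and then give the other echelons in turn $T_0+1$ free periods each. In a tight plan, all loads of echelon 1 other than the initial partial shipment are even. As $D$ is odd, the token starts with value 1. Conversely, with this value every cumulative quantity can be completed to $D$.

We have two ways to inspect registers without changing them.

- Sliding piles $1,\dots,j$ upstream and back verifies that they are even.
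- A downstream partial shipment on link 1, $\mathrm{Empty}(1)$, an upstream partial shipment on link 1 and $\mathrm{Empty}(2)$ verify that the token lies in $\{0,1,2\}$.

### 5.1. Computing a Wave of Amount Zero or One

Let $S_0=\emptyset$ and $S_1,\dots,S_w\subseteq\{1\}$. A *unit wave* has two steps.

*Step 1.* Each boundary $j=0,\dots,w$ passes $a_j\in\{0,1,2\}$ units downstream. Then verify the token, and verify that piles $1,\dots,w$ are even.

*Step 2.* Each boundary $j$ passes $a'_j\in\{0,1,2\}$ units, downstream if $S_j=\{1\}$ and upstream otherwise. Then verify the token, and verify that piles $1,\dots,w+1$ are even.

Suppose that the token is 1 and all piles are even before the unit wave. Step 1 gives $a_0\in\{0,1\}$ and $a_j\equiv a_0\pmod2$ for all $j$. In Step 2, pile $w+1$ gives $a'_w\equiv a_w$, and the other piles give $a'_{j-1}\equiv a'_j$. The token ends at $1-a_0+a'_0$. This number is odd and lies in $\{0,1,2\}$, so it is 1. By induction, the supposition holds before every unit wave of an accepting run.

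All $a_j$ and $a'_j$ are nonnegative and have the parity of $a_0\in\{0,1\}$. Hence

$$\sum_{j=0}^w(a_j+a'_j-2a_0)\ge0,\tag{5}$$

with equality exactly when they all equal $a_0$. In that case, boundary $j$ passes a net amount $2a_0$ if $S_j=\{1\}$ and nothing otherwise. This is the effect (4) with $z=a_0$, and both values of $a_0$ are possible. Equality in (5) will be enforced through the unit costs.

**Theorem 4.** *A counter program with $\nu\le L-6$ counters, length $m$ and range $B$ is simulated by an instance with one vehicle of capacity 2 at each echelon and $B\le T\le(mB)^2L^{O(1)}$. Its setup, unit and holding costs are nonnegative integers of size $O(LT)$. It can be built in time $T(L\log T)^{O(1)}$.*

*Proof.* See Appendix C.

## 6. Lower Bounds for Algorithms and Formulations

It remains to write suitable counter programs. Let $\nu>3$ and $b=\lceil N/(\nu-3)\rceil$. We store a vector $\zeta\in\{0,1\}^N$, padded with unused bits, in $\nu-3$ *block counters* of $b$ bits each. The other three counters are $\alpha$, $\alpha'$ and $\varphi$. We denote a counter and its unit vector by the same symbol. The program starts with $\mathrm{Add}(c,0,2^b-1)$ for each block counter $c$, which chooses $\zeta$.

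Let $\mathrm{Move}(c,v)$ stand for $\mathrm{Add}(v-c,0,2^b)$ followed by $\mathrm{Zero}(c)$. It clears $c$ and adds its former value times $v$ to the counters.

For $\sigma\in\mathbb Z^N$, padded with zeros, the routine $\mathrm{Read}(\sigma)$ treats the block counters $c$ in turn. It first executes $\mathrm{Move}(c,\alpha+\alpha')$ and $\mathrm{Move}(\alpha',c)$, which copies $c$ to $\alpha$. Then, for each bit $\zeta_r$ of the block, starting with the least significant, it executes
$$\mathrm{Add}(\sigma_r\varphi-\alpha,0,1),\quad\mathrm{Add}(\alpha'-2\alpha,0,2^b),\quad\mathrm{Zero}(\alpha),\quad\mathrm{Move}(\alpha',\alpha).$$
The first choice must make $\alpha$ even, so it equals $\zeta_r$. The other instructions halve $\alpha$. Thus $\mathrm{Read}(\sigma)$ has exactly one execution that is not rejected. This execution adds $\sigma\cdot\zeta$ to $\varphi$, preserves the blocks, and leaves $\alpha=\alpha'=0$. For fixed $\nu$, the routine has length $O(N+\|\sigma\|_1)$.

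**Theorem 5.** *Fix a class of Table 1 and values of its parameters with $\lambda>0$, where $L\ge8$ for classes B and C. Under SETH, no algorithm for this class has exponent less than $\lambda$. Under ETH with constant $\delta$, none has exponent less than $\delta\lambda$. This holds already for nonnegative setup and linear costs and a single positive demand. For class D it holds with setup costs only.*

*Proof.* See Appendix D.

**Theorem 6.** *For the classes and parameters of Theorem 5, there are instances with arbitrarily large $T$ for which every linear extended formulation of the convex hull of the plans has at least $T^{0.58\lambda}$ inequalities.*

*Proof.* See Appendix E.

**Theorem 7.** *Problem $\mathcal P$ with one vehicle of capacity 2 at every echelon, and with time-varying setup and linear costs, is W[1]-hard in the parameter $L$. It is strongly NP-hard when $L$ is part of the input.*

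*Proof.* See Appendix F.

## 7. Concluding Remarks

Stationary capacities make serial lot-sizing polynomial for every fixed number of echelons and vehicles. We showed that, under ETH, the degree of the polynomial must be proportional to the number of echelons times the number of distinct capacities. The same holds unconditionally for the size of extended formulations. For a common fleet, SETH also determines the leading coefficient.

Our lower bounds concern growth in $L$ and $K$, and they say nothing about two or three echelons. For one vehicle per echelon, the coefficient of $L^2$ is located only between $1/4$ and $1$. Moreover, our instances for that class use speculative costs, which leaves the following question: *With one vehicle per echelon and non-speculative costs, can the problem be solved in $T^{O(L)}$ time?*

## References

Ahmed S, He Q, Li S, Nemhauser GL (2016) On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM Journal on Optimization* 26(4):2059–2079. Theorem numbering as in arXiv:1602.08515.

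Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2):17.

Florian M, Klein M (1971) Deterministic production planning with concave costs and capacity constraints. *Management Science* 18(1):12–20.

Florian M, Lenstra JK, Rinnooy Kan AHG (1980) Deterministic production planning: Algorithms and complexity. *Management Science* 26(7):669–679.

Garey MR, Johnson DS (1979) *Computers and Intractability* (Freeman).

Goisque G (2017) Doctoral thesis, Université de Lorraine.

Goisque G, Rapine C (2016) Polynomial time algorithm for multi-level in series capacitated lot-sizing problems with constant batch size. *International Workshop on Lot Sizing*, hal-01522801.

Goisque G, Rapine C (2017) An efficient algorithm for the 2-level capacitated lot-sizing problem with identical capacities at both levels. *European Journal of Operational Research* 261(3):918–928.

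Hwang HC, Ahn HS, Kaminsky P (2013) Basis paths and a polynomial algorithm for the multistage production-capacitated lot-sizing problem. *Operations Research* 61(2):469–482.

Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62(2):367–375.

Jansen K, Kratsch S, Marx D, Schlotter I (2013) Bin packing with fixed number of bins revisited. *Journal of Computer and System Sciences* 79(1):39–49.

Kaibel V, Weltge S (2015) A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* 53(2):397–401.

Kaminsky P, Simchi-Levi D (2003) Production and distribution lot sizing in a two stage supply chain. *IIE Transactions* 35(11):1065–1075.

Koca E, Yaman H, Aktürk MS (2014) Lot sizing with piecewise concave production costs. *INFORMS Journal on Computing* 26(4):767–779.

Kulkarni K, Bansal M (2022) Exact algorithms for multi-module capacitated lot-sizing problem, and its generalizations with two-echelons and piecewise concave production costs. *IISE Transactions*, doi:10.1080/24725854.2022.2153948.

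Kulkarni K, Bansal M (preprint) Transportation and inventory planning in serial supply chain with heterogeneous capacitated vehicles. Virginia Tech.

Mehiri EM, Absi N, Suzanne E (2026) Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Minsky ML (1967) *Computation: Finite and Infinite Machines* (Prentice-Hall).

Papadopoulos K (2026) Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

Pătraşcu M, Williams R (2010) On the possibility of faster SAT algorithms. *Proceedings of SODA*, 1065–1075.

van Hoesel S, Romeijn HE, Romero Morales D, Wagelmans APM (2005) Integrated lot sizing in serial supply chains with production capacities. *Management Science* 51(11):1706–1719.

Zangwill WI (1969) A backlogging model and a multi-echelon model of a dynamic economic lot size production system—a network approach. *Management Science* 15(9):506–527.

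Zhao M, Zhang M (2020) Multiechelon lot sizing: New complexities and inequalities. *Operations Research*, doi:10.1287/opre.2019.1867.

## Appendices

### Appendix A: Proof for Theorem 2

Every path through the network of Section 3.2 defines a plan whose cost is the weight of the path. By Theorem 1, every extreme plan arises from a path. So a shortest path gives an optimal plan.

We have $|\Xi|=O(T^{K+1})$. For a given total load there are at most $n4^n$ admissible choices of setups and loads. The network therefore has $O(T|\Xi|^{L+1})$ arcs, and a shortest path is found in time linear in this number.

Each variable of a plan is determined by one arc of its path, so the plan is a linear function of the incidence vector of the path. The polytope of unit flows in the network thus projects onto the convex hull of the plans. □

### Appendix B: Proof for Theorem 3

For (a), apply Lemmas 2 and 4 with $R=L-g-1$, and take $U=LD-F$. By (2), no plan costs less than $U$, and the plans of cost $U$ are the tight ones.

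For (b), apply Lemmas 2 and 3 with $R=L-1$. We then replace the costs. Index the pairs of a vehicle and a period by $a$, with capacities $C(a)$. Since $s^e_t=X^e_t-X^{e+1}_t$, we can write
$$\Phi:=\sum_{a\text{ closed}}x_a+\sum_{a\text{ forced}}(C(a)-x_a)+\sum_{(e,t)\text{ tested}}s^e_t=F+\sum_a\pi_ax_a$$
with integers $|\pi_a|\le T+1$. Charge only the setup costs $(T+2+\pi_a)C(a)$. The cost of a plan becomes
$$(T+2)LD-F+\Phi+\sum_a(T+2+\pi_a)(C(a)y_a-x_a).$$
This is at least $U=(T+2)LD-F$, with equality exactly when $\Phi=0$ and $x_a=C(a)y_a$ for all $a$. No vehicle is free, so these are precisely the tight plans.

In both cases $m'=O(KRm)$ and $H=10KmB$, which gives the upper bound on $T$. Also $T\ge H\ge B$, so (3) gives the bound on the bit length. The modes are written down period by period, and the $\pi_a$ are computed from suffix sums. □

### Appendix C: Proof for Theorem 4

We implement a wave with interval $[\ell,u]$ as follows. Ship exactly $\ell$ loads across each boundary with $S_j=\{1\}$, and then execute $u-\ell$ unit waves. A digit is checked by applying Empty to its pile. If (5) always holds with equality, the effect is (4) with an arbitrary amount $z\in[\ell,u]$, and $z$ is an affine function of the loads. Step 2 of the proof of Lemma 2 then implements the counter program on $w-2=L-6$ piles.

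In such a run, piles $1,\dots,w+1$ sum to zero between unit waves. The digits of piles $1,\dots,w$ then have total absolute value at most $(m+5)B$. So no register ever exceeds $(m+5)B+2\le H$ loads in absolute value. The run is therefore carried out by an integral tight plan, as in Lemma 3. There are $O(mB)$ unit waves, each with $O(L)$ instructions of $O(LH)$ periods. This gives the bound on $T$.

Let $\Pi$ be the sum of the left sides of (5) over all unit waves. It is an affine function of the loads of the partial shipments. These loads lie in $[0,2]$, so $|\Pi|<M:=4LT$ for every plan. Multiply all costs by $M$ and add $\Pi$, moving its constant term into the target. A free vehicle now has unit cost $M$ plus a coefficient of absolute value less than $M$, so all costs remain nonnegative.

By (2), the cost of a plan minus the target is $M$ times its total excess, plus $\Pi$. An integral plan that is not tight has total excess at least 1, so this difference is positive. For an integral tight plan the difference is $\Pi\ge0$, and it vanishes exactly when (5) always holds with equality. Some integral plan is optimal, so no plan costs less than the target. □

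### Appendix D: Proof for Theorem 5

We use the following simulations.

- Class A: Theorem 3(a) with $g=K$ and $\nu=(K-2)(L-K-4)$.
- Classes B and C, with $n=1$ for B: Theorem 3(a) with $g=\lfloor L/2\rfloor-1$, $K=ng$ and $\nu=n\lfloor(L-6)^2/4\rfloor$. This is allowed because $(ng-2)(L-g-4)\ge n(g-2)(L-g-4)=\nu$.
- Class D: Theorem 3(b) with $\nu=(K-2)(L-4)$.
- Class E: Theorem 4 with $\nu=L-6$.

We have $\lambda=\nu-3$ in classes A–D and $\lambda=(\nu-3)/2$ in class E. So in every case, a program of length $N^{O(1)}$ and range $O(2^b)$ gives an instance with

$$T\le2^{N/\lambda}N^{O(1)},\tag{6}$$

whose numbers have $O(N)$ bits.

Take a $\kappa$-SAT formula with $N$ variables. We may assume that it has $N^{O(1)}$ clauses, none of which is empty or repeats a variable. The program first chooses $\zeta$. For a clause with $\kappa^-$ negative literals, let $\sigma$ be $1$ on its positive variables, $-1$ on its negated variables, and $0$ elsewhere. The clause holds exactly when $\sigma\cdot\zeta\ge1-\kappa^-$. For each clause we execute
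$$\mathrm{Read}(\sigma),\qquad\mathrm{Add}(-\varphi,1-\kappa^-,\kappa),\qquad\mathrm{Zero}(\varphi).$$
The program has an accepting run exactly when the formula is satisfiable.

By (6), an algorithm with exponent $\gamma\ge1$ therefore decides $\kappa$-SAT in time $2^{\gamma N/\lambda}N^{O(1)}$, including the construction. The ratio $\gamma/\lambda$ does not depend on $\kappa$. Hence $\gamma<\lambda$ contradicts SETH, and $\gamma<\delta\lambda$ contradicts ETH. □

### Appendix E: Proof for Theorem 6

Every linear extended formulation of the correlation polytope
$$\mathrm{COR}(N)=\operatorname{conv}\{\zeta\zeta^{\top}:\zeta\in\{0,1\}^N\}$$
has at least $1.5^N$ inequalities (Kaibel and Weltge 2015).

Consider the program that chooses $\zeta$ and then, for each pair $r\le r'$, executes
$$\mathrm{Read}(\mathbf e_r+\mathbf e_{r'}),\quad\mathrm{Add}(-2\varphi,0,1),\quad\mathrm{Add}(-\varphi,0,1),\quad\mathrm{Zero}(\varphi),$$
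where $\mathbf e_r$ is a unit vector. Every $\zeta$ has an accepting run. The choice in the first displayed Add must be $\lfloor(\zeta_r+\zeta_{r'})/2\rfloor=\zeta_r\zeta_{r'}$.

Simulate this program as in Appendix D. The cost is linear in $(x,y,s)$, so the points of cost $U$ form a face of the convex hull of the plans. Its vertices are integral plans. By Definition 3, an affine map sends this face onto $\mathrm{COR}(N)$.

Passing to a face and to an affine image does not increase the number of inequalities in an extended formulation. So at least $1.5^N$ inequalities are needed. Since $\log_21.5>0.58$, bound (6) gives $1.5^N\ge T^{0.58\lambda}$ for large $N$. Finally, $T\ge2^b$ tends to infinity with $N$. □

### Appendix F: Proof for Theorem 7

Bin packing with sizes written in unary is NP-hard (Garey and Johnson 1979) and W[1]-hard in the number $\kappa$ of bins (Jansen et al. 2013). Let $Q$ be the bin capacity. We use counters $c_1,\dots,c_\kappa$ and $\varphi$.

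For each item, of size $a$, execute $\mathrm{Add}(ac_i+\varphi,0,1)$ for $i=1,\dots,\kappa$, followed by $\mathrm{Add}(-\varphi,1,1)$ and $\mathrm{Zero}(\varphi)$. This puts the item into exactly one bin. At the end, execute $\mathrm{Add}(-c_i,0,Q)$ and $\mathrm{Zero}(c_i)$ for each $i$. The accepting runs correspond to the feasible packings.

Theorem 4 turns this program into an instance with $L=\kappa+7$. Its size and all its numbers are polynomial in the size of the unary input, which proves both claims. □
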